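# A Dimension-Free Variance Bound for the Weighted Kaplan–Meier Estimator with a Misspecified Log-Concave Bayesian Propensity Model

Claude

*Autonomous unpublished manuscript*

## Introduction

Xie and Liu [1] introduced the inverse probability of treatment weighted (IPTW) Kaplan–Meier (KM) estimator, now a standard way to adjust a survival curve for confounding. Zhang, Shao and Ye [2] (henceforth ZSY) derived its asymptotic variance when the weights come from a correctly specified logistic regression. They observed that treating such weights as known tends to overstate the variance. This is an instance of a general principle [3, 4], which is the usual justification for passing estimated weights to software as if they were fixed. Recent studies of variance estimation in weighted survival analysis include [5, 6].

The principle relies on the information equality, so the propensity model must be correct. It also relies on a first-order expansion, so the model must be small. Su et al. [7] extend it to correct logistic models with $d$ covariates when, up to logarithms, $n\gtrsim d^2$, or $n\gtrsim d^{3/2}$ after bias correction. Lin et al. [8] obtain consistent jackknife variances in the latter range. This letter asks how far the known-weights standard error can fall below the true standard deviation when the model may be both wrong and arbitrarily large.

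We answer this question for posterior mean weights. We assume a log-concave prior, a strictly log-concave link $g$, and modeled probabilities bounded away from 0 and 1. The true propensity score and the covariate distribution are unrestricted.

* At every sample size and in every dimension, the standard deviation is at most the root mean square of $K\kappa$ times the known-weights standard error, plus a term of order $(\log n)/n$. Here $K$ is an explicit constant of the link, and $\kappa$ is a bounded, computable leverage factor (Theorem 1).
* If $\kappa\to1$, at any rate, and the standard error is nondegenerate, the normal interval widened by $K$ asymptotically covers the median of the estimator with at least its nominal probability (Theorem 2).
* The constant $K$ is best possible for every such link (Theorem 3). It equals 1 exactly when $\sqrt g$ and $\sqrt{1-g}$ are concave. This holds for the identity link, but for the logit only on the probability range $[1/3,2/3]$.
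* The bound is false for the posterior mode. Convex penalized likelihood can produce fluctuations of order $n^{-1/4}$, even in a randomized trial (Theorem 4).

These results concern sampling variability. They do not bound the bias caused by a wrong model or by shrinkage.

Bayesian inverse probability weights were studied by Saarela et al. [9], and Tan [10] exploited propensity models that are linear on the probability scale. Our proof combines the classical formula for deleting a case from a posterior [11] with the Brascamp–Lieb [12] and Efron–Stein [13] inequalities. It yields a variance estimator related to the Bayesian infinitesimal jackknife [14]. The coverage proof adapts an induction of Bobkov [15].

## Variance Bounds for the IPTW KM Estimator

The data are independent copies $O_1,\dots,O_n$ of $O=(T,\delta,X,Z)$. Here $T$ is the follow-up time, $\delta$ indicates an observed failure, $X\in\{0,1\}$ is the treatment, and $Z$ takes values in an arbitrary covariate space. Fix a time $t$. The working model for $\Pr(X=1\mid Z)$ is $g\{\eta(Z)\}$, where $\eta$ takes values in a compact interval $I$. We use three assumptions.

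**(A1)** The link $g:I\to(0,1)$ is twice continuously differentiable. The functions $\ell_1=-\log g$ and $\ell_0=-\log(1-g)$ have positive second derivatives on $I$.

**(A2)** The prior does not depend on the data. Under it, $\eta$ is jointly measurable and every finite vector $(\eta(z_1),\dots,\eta(z_m))$ has a log-concave, possibly degenerate, distribution.

**(A3)** $\Pr(X=k,\,T>t)\ge q>0$ for $k=0,1$.

Assumption (A2) covers $\eta(z)=\gamma^Tz$ with a flat, normal or Laplace prior in any dimension, restricted to a convex set on which $\eta$ has values in $I$. It also covers Gaussian processes conditioned on such a set of positive probability. Neither unconfoundedness nor independent censoring is assumed, although a causal interpretation would need both.

The posterior is proportional to the prior times $\exp[-\sum_i\ell_{X_i}\{\eta(Z_i)\}]$, so it does not use the outcomes. Table 1 gives the remaining notation.

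*Table 1. Notation*

| Notation | Definition |
|---|---|
| $\lambda$ | $\max_{x\in\{0,1\},\,u\in I}\ \ell_x'(u)^2/\ell_x''(u)$ |
| $K$ | $\max(1,\lambda-1)$ |
| $\langle\cdot\rangle$, $\mathrm{Var}_*$, $\mathrm{Cov}_*$ | Posterior mean, variance and covariance |
| $W_i$ | $X_i/g\{\eta(Z_i)\}+(1-X_i)/[1-g\{\eta(Z_i)\}]$ |
| $w_i$ | $\langle W_i\rangle$, the weight of subject $i$ |
| $\kappa$ | $\max_i\langle W_i^2\rangle/w_i^2$ |
| $\theta(v)$ | The KM estimate at $t$ with weights $v$, for either arm or for the difference between arms |
| $\hat\theta$ | $\theta(w)$ |
| $\varphi_i$ | $n\,\partial\theta/\partial v_i$ at $v=w$ |

The variance estimator that treats the weights as known is

$$\hat V_0=\frac1{n^2}\sum_{i=1}^n w_i^2\varphi_i^2 .$$

This is the robust estimator corresponding to the first term of the ZSY expansion. It differs from the Greenwood-type formula in [1]. To account for estimation of the weights, define

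$$\hat V_1=\frac1{n^2}\sum_{j=1}^n\psi_j^2,\qquad
\psi_j=\frac{\varphi_j\langle W_j^2\rangle-\mathrm{Cov}_*\bigl(\sum_i\varphi_iW_i,\;W_j\bigr)}{w_j}. \qquad (1)$$

The covariance in (1) plays the role of the correction term of ZSY. It can be computed from one posterior sample, without refitting.

**Theorem 1.** *Assume (A1)–(A3), and let $n\ge2$. In every sample,*

$$\hat V_1\le K^2\kappa^2\,\hat V_0 .$$

*There is a constant $C$, depending only on $g$, $I$ and $q$, such that $\mathrm{Var}(\hat\theta)\le C/n$ and*

$$\mathrm{sd}(\hat\theta)\le(\mathrm E\hat V_1)^{1/2}+\frac{C\log n}{n}\le K\{\mathrm E(\kappa^2\hat V_0)\}^{1/2}+\frac{C\log n}{n}. \qquad (2)$$

*For weighted sums there is no remainder: every square-integrable function $y$ satisfies*

$$\mathrm{Var}\Bigl\{\sum_iw_iy(O_i)\Bigr\}\le K^2\,\mathrm E\Bigl\{\kappa^2\sum_iw_i^2y(O_i)^2\Bigr\}. \qquad (3)$$

The theorem does not require the posterior to concentrate. The number $\kappa-1$ is the largest squared posterior coefficient of variation of a weight, and it is bounded by a constant of the link. If $\eta(z)=\gamma^Tz$, Lemma 1 in the Appendix shows that

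$$\kappa-1\le C\max_i h_i, \qquad (4)$$

where $h_1,\dots,h_n$ are the ordinary least squares leverages of the design. Thus $\kappa\to1$ when $d=o(n)$ and the leverages are of order $d/n$.

The next result bounds the tails of $\hat\theta$ without requiring asymptotic normality. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Let the data distribution, covariate space and prior vary with $n$, subject to (A1)–(A3) with $g$, $I$ and $q$ fixed. Suppose that $\kappa\to1$ in probability and $\Pr(n\hat V_0\ge c)\to1$ for some $c>0$. If $m_n$ is a median of $\hat\theta$, then for every $z>0$ and either sign,*

$$\limsup_{n\to\infty}\ \Pr\bigl\{\pm(\hat\theta-m_n)>zK\hat V_0^{1/2}\bigr\}\le1-\Phi(z).$$

In general $m_n$ includes the bias of the estimator. In one useful case it is exactly the treatment effect. Consider a 1:1 trial under the null hypothesis that $X$ is independent of $(T,\delta,Z)$, and suppose that $g\circ\eta$ and $1-g\circ\eta$ have the same prior law. Exchanging the treatment labels preserves the weights and reverses the sign of the estimated difference. Hence we may take $m_n=0$, and Theorem 2 gives an asymptotically valid test.

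## Examples

The number $1/\lambda$ is the exp-concavity constant of the loss, familiar in online learning [16]. Since

$$(e^{-\ell_x/2})''=\tfrac14e^{-\ell_x/2}(\ell_x'^2-2\ell_x''),$$

we have $K=1$ if and only if $\sqrt g$ and $\sqrt{1-g}$ are concave on $I$. Table 2 lists three links.

*Table 2. Constants when the modeled probabilities range over $[\varepsilon,1-\varepsilon]$*

| Link | $g(u)$ | $\lambda$ | $K$ |
|---|---|---|---|
| Identity | $u$ | $1$ | $1$ |
| Arcsine | $\sin^2u$ | $2(1-\varepsilon)$ | $1$ |
| Logit | $e^u/(1+e^u)$ | $(1-\varepsilon)/\varepsilon$ | $\max(1,\,1/\varepsilon-2)$ |

The same constant governs maximum likelihood in fixed dimension, whenever the usual first-order expansion holds. Evaluate the following quantities at the limiting parameter. Let $m$ be the known-weights influence function, $s=-\ell_X'Z$ the score, $H=\mathrm E(\ell_X''ZZ^T)$ and $b=\mathrm E(ms)$. The influence function with estimated weights is

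$$m-b^TH^{-1}s. \qquad (5)$$

Write $\sigma^2$ for its variance and $\sigma_0^2=\mathrm Em^2$. We have $\mathrm E(ss^T)\preceq\lambda H$, and so $b^TH^{-1}b\le\lambda\sigma_0^2$ by the Cauchy–Schwarz inequality. Therefore

$$\sigma^2\le\sigma_0^2+(\lambda-2)\,b^TH^{-1}b\le K^2\sigma_0^2 .$$

This bound can be approached with a single covariate. The estimator can even remain consistent for the true potential survival probability $S^{(k)}(t)$.

**Theorem 3.** *Let the link satisfy (A1), and let $0<c<K$. There exist an arm $k$ and a distribution satisfying (A3), with no censoring, no unmeasured confounding and $Z=(1,V)^T$, $V\in\{-1,0,1\}$, for which the following holds. Fit $\eta(z)=\gamma^Tz$ on $\{\gamma:\gamma_1\pm\gamma_2\in I\}$, and use either maximum likelihood weights or posterior mean weights under the uniform prior. Then the estimator for arm $k$ satisfies*

$$\sqrt n\{\hat\theta-S^{(k)}(t)\}\to N(0,\sigma^2)\ \text{in law},\qquad n\hat V_0\to\sigma_0^2>0\ \text{in mean},\qquad \sigma>c\,\sigma_0 .$$

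*For the posterior mean weights, $\kappa\to1$ in probability. Consequently, $K$ cannot be replaced by a smaller number in (2) or in Theorem 2.*

For a numerical illustration with the logit link, let $\Pr(V=1)=\Pr(V=-1)=1/18$. Let the true propensity score be $1/2$ when $V\ne0$ and $1/20$ when $V=0$. Under either treatment, let the probability of surviving past $t$ be $(1+V)/2$, with no censoring. The fitted propensity score converges to $0.1$, and the treated-arm estimator is consistent for $1/2$.

In (5), $\sigma_0^2=2.5$, $b=(0,0.25)^T$, $H_{22}=0.01$ and $\mathrm Es_2^2=0.41/9$. It follows that $\sigma^2/\sigma_0^2=133/18\approx7.4$. The nominal 95% interval based on $\hat V_0$ has limiting coverage of about 53%.

The last example shows that, in high dimension, averaging over the posterior cannot be replaced by maximizing it.

**Theorem 4.** *Take the identity link on $I=[1/4,3/4]$. There is a sequence of uncensored 1:1 randomized trials with $S^{(1)}(t)=1/2$, and of priors satisfying (A2), for which the following holds. If the weights are evaluated at the posterior mode, the treated-arm estimator has $\hat V_0=O_p(1/n)$, while $n^{1/4}(\hat\theta-1/2)$ converges to a continuous distribution.*

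For the same trials and priors, Theorem 1 shows that posterior mean weights give a variance of order at most $1/n$.

## Appendix

Unless stated otherwise, $C$ denotes a constant depending only on $g$, $I$ and $q$. Let $M=\max_{x,u}e^{\ell_x(u)}$. Then $1\le W_i\le M$ and $\kappa\le M$. Let $\Gamma$ be the posterior covariance matrix of $(W_1,\dots,W_n)$, and let $\Delta=\mathrm{diag}(\langle W_i^2\rangle)$. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms.

We use two published inequalities.

* *Brascamp–Lieb* [12, Theorem 4.1]. For a density proportional to $e^{-\Psi}$ on $\mathbb R^n$, with $\Psi\in C^2$ and $\nabla^2\Psi\succ0$, every compactly supported $f\in C^1$ satisfies $\mathrm{Var}f\le\mathrm E\{\nabla f^T(\nabla^2\Psi)^{-1}\nabla f\}$.
* *Efron–Stein* [13, Theorem 3.1]. If $U$ is a square-integrable function of independent $O_1,\dots,O_n$, and $U_j$ is a function of the observations other than $O_j$, then $\mathrm{Var}\,U\le\sum_j\mathrm E(U-U_j)^2$.

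**Lemma 1.** $0\preceq\Gamma\preceq\lambda\Delta$. *If $\eta(z)=\gamma^Tz$, then (4) holds.*

*Proof.* The posterior law of $u=(\eta(Z_1),\dots,\eta(Z_n))$ is proportional to $\exp\{-\sum_i\ell_{X_i}(u_i)\}\,\mu(du)$, where $\mu$ is log-concave on $I^n$. We claim that every $C^1$ function $f$ satisfies

$$\mathrm{Var}_*f\le\Bigl\langle\sum_i\frac{(\partial_if)^2}{\ell_{X_i}''(u_i)}\Bigr\rangle. \qquad (6)$$

Extend each $\ell_x$ quadratically to a strongly convex $C^2$ function on $\mathbb R$. Cut off $f$ outside a neighborhood of $I^n$. Convolving $\mu$ with a normal distribution gives a smooth, positive, log-concave density. The Brascamp–Lieb inequality then applies with $\nabla^2\Psi\succeq\mathrm{diag}\{\ell_{X_i}''(u_i)\}$. All integrands are bounded and continuous, so letting the normal variance tend to zero proves (6).

Taking $f=\sum_iy_ie^{\ell_{X_i}(u_i)}$ gives $y^T\Gamma y\le\lambda\sum_iy_i^2\langle W_i^2\rangle$, which is the first assertion.

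For the second, let $P$ be the orthogonal projection onto the column space of the design. Then $u=Pu$ almost surely. Applying (6) to $f=(Pu)_j$ gives $\mathrm{Var}_*u_j\le C\sum_iP_{ji}^2=Ch_j$. Since $W_j$ is a Lipschitz function of $u_j$ and $w_j\ge1$, (4) follows. ∎

Let $w^{(j)}$ be the weight vector computed without subject $j$, with $j$th entry zero. It does not depend on $O_j$. Let $A$ be the matrix with columns $a_j=w-w^{(j)}$, and put $\rho=n^{-1/2}+(\kappa-1)^{1/2}$.

**Lemma 2.** *We have $A=(\Delta-\Gamma)\,\mathrm{diag}(1/w_j)$ and $|a_j|_1\le C\rho\sqrt n$. For every $y\in\mathbb R^n$,*

$$|A^Ty|^2\le K^2\kappa^2\sum_iw_i^2y_i^2\le C|y|^2. \qquad (7)$$

*Proof.* The posterior without subject $j$ has density $W_j/w_j$ with respect to the full posterior. Hence, for $i\ne j$,

$$w_i-w_i^{(j)}=w_i-\langle W_iW_j\rangle/w_j=-\Gamma_{ij}/w_j .$$

The $j$th entry of $a_j$ is $w_j=(\Delta_{jj}-\Gamma_{jj})/w_j$. This proves the formula for $A$, which gives

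$$A^Ty=\mathrm{diag}\bigl(\Delta_{jj}^{1/2}/w_j\bigr)\,\bigl(\mathrm{Id}-\Delta^{-1/2}\Gamma\Delta^{-1/2}\bigr)\,\Delta^{1/2}y .$$

The first factor has norm $\sqrt\kappa$. By Lemma 1, the second is symmetric with eigenvalues in $[1-\lambda,1]$, so its norm is at most $K$. Finally, $|\Delta^{1/2}y|^2\le\kappa\sum_iw_i^2y_i^2$. This proves (7).

The $j$th column of $\Gamma$ has squared Euclidean norm at most $\|\Gamma\|\Gamma_{jj}\le\lambda M^2(\kappa-1)w_j^2$. Therefore $|a_j|_1\le M+M\{\lambda n(\kappa-1)\}^{1/2}$. ∎

Let $\hat\theta^{(j)}$ and $\hat V_0^{(j)}$ be the estimates computed without subject $j$, using the weights $w^{(j)}$. Let $\mathcal E$ be the event that each arm has at least $nq/2+1$ subjects with $T>t$. By (A3) and Hoeffding's inequality, $\Pr(\mathcal E^c)\le Ce^{-n/C}$.

**Lemma 3.** *On $\mathcal E$ we have $n\hat V_0\le C_0$ for a constant $C_0$, and*

$$\sum_j\bigl(\hat\theta-\hat\theta^{(j)}-\psi_j/n\bigr)^2\le\frac{C\log^2n}{n^2}, \qquad (8)$$

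$$|\hat\theta-\hat\theta^{(j)}|+n|\hat V_0-\hat V_0^{(j)}|\le\frac{C\rho}{\sqrt n}\quad\text{for all }j. \qquad (9)$$

*Proof.* It suffices to treat one arm $k$. Label its subjects with $T\le t$ as $1,\dots,N$, in increasing order of $T$, placing failures before censorings in a tie. For $m=1,\dots,N+1$, put

$$Q_m(v)=\frac1n\Bigl(\sum_{i=m}^Nv_i+\sum_{i:X_i=k,\,T_i>t}v_i\Bigr).$$

Then $\theta(v)=\prod_{m\le N:\,\delta_m=1}Q_{m+1}(v)/Q_m(v)$, with $0/0=1$; the factors for tied failures telescope. A zero weight removes a subject, so $\hat\theta^{(j)}=\theta(w^{(j)})$.

On $\mathcal E$, the convex set $\mathcal V=\{v\in[0,M]^n:Q_{N+1}(v)\ge q/2\}$ contains $w$ and every $w^{(j)}$. Let $L=\log\theta$. For $v\in\mathcal V$ and directions $a,a'$, put $r_m=Q_m(a)/Q_m(v)$ and $r_m'=Q_m(a')/Q_m(v)$. Then

$$\partial_aL=\sum_{m\le N}\delta_m(r_{m+1}-r_m),\qquad 
\partial_a\partial_{a'}L=-\sum_{m\le N}\delta_m(r_{m+1}r'_{m+1}-r_mr'_m).$$

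Write $\|a\|_Q=\max_m|Q_m(a)|\le|a|_1/n$. The sequence $1/Q_m(v)$ is monotone and at most $2/q$. Hence $(r_m)$ is bounded by $C\|a\|_Q$ and has total variation at most $C|a|_1/n$. It follows that

$$|\partial_aL|\le\frac{C|a|_1}{n},\qquad |\partial_a\partial_{a'}L|\le\frac Cn\bigl(\|a\|_Q|a'|_1+\|a'\|_Q|a|_1\bigr). \qquad (10)$$

By (10), $\theta$ and the functions $n\,\partial\theta/\partial v_i$ are bounded on $\mathcal V$ and Lipschitz for the norm $|\cdot|_1/n$, with constants $C$. The same is then true of $n\sum_i(v_i\,\partial\theta/\partial v_i)^2$. This gives $n\hat V_0\le C_0$ and, by Lemma 2, (9).

For (8), let $x_j=\partial_{a_j}L(w)$. Lemma 2 gives $\psi=A^T\varphi$, so $\hat\theta x_j=\psi_j/n$. By Taylor's theorem and (10),

$$L(w^{(j)})=L(w)-x_j+e_j,\qquad |e_j|\le C\|a_j\|_Q/\sqrt n .$$

Since $x_j$ and $e_j$ are bounded, exponentiating gives

$$|\hat\theta-\hat\theta^{(j)}-\psi_j/n|\le C(x_j^2+|e_j|).$$

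By (7) and (10), $\sum_jx_j^2\le C|\nabla L(w)|^2\le C/n$. Thus $\sum_jx_j^4\le C/n^2$.

To bound $\sum_je_j^2$ we use the Rademacher–Menshov dyadic decomposition. The sets defining the $Q_m$ are initial segments of one ordering of the subjects. Each is a disjoint union of at most $1+\log_2n$ dyadic blocks, and the sizes of all dyadic blocks $B$ add up to at most $n(1+\log_2n)$. The Cauchy–Schwarz inequality and (7) give

$$n^2\sum_j\|a_j\|_Q^2\le(1+\log_2n)\sum_B|A^T1_B|^2\le Cn\log^2n .$$

Hence $\sum_je_j^2\le C(\log n)^2/n^2$, and (8) follows. ∎

*Proof of Theorem 1.* Inequality (7) holds for all $y$ in every sample. Taking $y=\varphi$ gives $\hat V_1\le K^2\kappa^2\hat V_0$. The Efron–Stein inequality, (8) and Minkowski's inequality give

$$\mathrm{sd}(\hat\theta)\le\{\mathrm E(\hat V_11_{\mathcal E})\}^{1/2}+\frac{C\log n}{n}+\{4n\Pr(\mathcal E^c)\}^{1/2}.$$

This proves (2). It also proves $\mathrm{Var}(\hat\theta)\le C/n$, because $\hat V_1\le C/n$ on $\mathcal E$. For (3), take $y_i=y(O_i)$. Deleting subject $j$ changes $\sum_iw_iy_i$ by exactly $(A^Ty)_j$, so the Efron–Stein inequality and (7) apply directly. ∎

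**Lemma 4.** *For each $n$, let $U$ be a function of independent $O_1,\dots,O_n$ with median zero. Let $U_j$ not depend on $O_j$, and put $D_j=U-U_j$. Suppose that*

$$\mathrm E\Bigl(\sum_jD_j^2-1\Bigr)_+\to0,\qquad \mathrm E\sum_j|D_j|^3\to0 .$$

*Then $\limsup\Pr(U>z)\le1-\Phi(z)$ for every $z>0$.*

*Proof.* Let $J=\Phi'\circ\Phi^{-1}$, which satisfies $JJ''=-1$. Fix $\tau\in(0,1/2)$ and $r\in(0,z)$. Choose a smooth nonincreasing $h_0$ that equals $1-\tau$ on $(-\infty,0]$ and $\tau$ on $[r,\infty)$. Let $h$ be any translate of $h_0$. In this proof, constants may depend on $h_0$.

Write $\mathrm E_k$ for expectation given $O_1,\dots,O_k$. Define

$$d_j=h(U)-h(U_j),\qquad F_k=\mathrm E_kh(U),\qquad B_k=\mathrm E\Bigl\{J(F_k)^2+\sum_{j\le k}(\mathrm E_kd_j)^2\Bigr\}^{1/2}.$$

Fix $k$, and put $d=\mathrm E_kd_k$ and $x=F_k-F_{k-1}$. Independence gives $\mathrm E_kh(U_k)=\mathrm E_{k-1}h(U_k)$, so $x=d-\mathrm E_{k-1}d$. By Taylor's theorem,

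$$\{J(F_k)^2+d^2\}^{1/2}\ge J(F_{k-1})+J'(F_{k-1})x+\frac{d^2-x^2}{2J(F_{k-1})}-C(|x|^3+|d|^3).$$

Since $\mathrm E_{k-1}x=0$ and $\mathrm E_{k-1}x^2\le\mathrm E_{k-1}d^2$, the left side has conditional mean at least $J(F_{k-1})-C\,\mathrm E_{k-1}|d|^3$. Apply the conditional Jensen inequality to the Euclidean norm of

$$\bigl(\{J(F_k)^2+d^2\}^{1/2},\ \mathrm E_kd_1,\dots,\mathrm E_kd_{k-1}\bigr).$$

This gives $B_k\ge B_{k-1}-C\,\mathrm E|D_k|^3$. Summing over $k$,

$$J\{\mathrm Eh(U)\}\le\mathrm EJ\{h(U)\}+\mathrm E\Bigl(\sum_jd_j^2\Bigr)^{1/2}+o(1).$$

Also $d_j^2\le h'(U)^2D_j^2+C|D_j|^3$. Thus the middle term on the right is at most $\mathrm E|h'(U)|+o(1)$. These errors are uniform over translates $h$.

Now put $R(x)=\mathrm Eh_0(U-x)$. This function is nondecreasing, with $R(0)\ge1/2$ and $R'(x)=\mathrm E|h_0'(U-x)|$. We have shown that

$$J\{R(x)\}\le R'(x)+J(\tau)+\Pr(x<U<x+r)+o(1).$$

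If $R(z-r)\le\Phi(z)$, then $J\{R(x)\}\ge\Phi'(z)$ on $[0,z-r]$. Dividing by $J\{R(x)\}$ and integrating over this interval gives

$$\Phi^{-1}\{R(z-r)\}\ge z-r-\frac{zJ(\tau)+r+o(1)}{\Phi'(z)}.$$

If $R(z-r)>\Phi(z)$, this inequality is immediate. Finally, $\Pr(U\le z)\ge R(z-r)-\tau$. Let $n\to\infty$, and then let $r,\tau\to0$. ∎

*Proof of Theorem 2.* Since $\rho$ is bounded and tends to zero in probability, $\mathrm E\rho^2\to0$. The Efron–Stein inequality and (9) give

$$\mathrm{Var}\{\min(n\hat V_0,C_0)\}\le C\,\mathrm E\rho^2+Cn\Pr(\mathcal E^c)\to0 .$$

Put $\sigma_n^2=\mathrm E\min(n\hat V_0,C_0)$. Then $\liminf\sigma_n>0$ and $n\hat V_0/\sigma_n^2\to1$ in probability.

Take $U=\pm\sqrt n(\hat\theta-m_n)/(K\sigma_n)$, and define $U_j$ in the same way from $\hat\theta^{(j)}$. On $\mathcal E$, Lemma 3 and Theorem 1 give

$$\Bigl(\sum_jD_j^2\Bigr)^{1/2}\le\frac{\kappa(n\hat V_0)^{1/2}+Cn^{-1/2}\log n}{\sigma_n},\qquad \max_j|D_j|\le\frac{C\rho}{\sigma_n}.$$

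Both right sides are bounded on $\mathcal E$. They tend in probability to 1 and 0, respectively. Off $\mathcal E$ we have $|D_j|=O(\sqrt n)$, and that event is exponentially unlikely. Hence Lemma 4 applies. By continuity of $\Phi$, we may replace $\sigma_n$ by $(n\hat V_0)^{1/2}$ in its conclusion. ∎

*Proof of Theorem 3.* First suppose $\lambda>2$. Choose an arm $k$ and an interior point $u$ of $I$ with $r=\ell_k'(u)^2/\ell_k''(u)>1+c$. Put $p=e^{-\ell_k(u)}$, and let $0<\tau<\min(p,1-p)$. Let $V$ be symmetric, with

$$\Pr(V\ne0)=\frac{p-\tau}{1-2\tau},\qquad \Pr(X=k\mid V=\pm1)=1-\tau,\qquad \Pr(X=k\mid V=0)=\tau .$$

Then $\Pr(X=k)=p$. Let the failure time be the same under both treatments and independent of $X$ given $V$. Let $Y=1\{T>t\}$ have conditional mean $(1+V)/2$. Then $S^{(k)}(t)=1/2=\mathrm E(Y\mid X=k)$.

At $\gamma^*=(u,0)^T$, the intercept score has mean zero because $\Pr(X=k)=p$. The slope score has mean zero by symmetry. By strict convexity, the maximum likelihood estimate $\hat\gamma$ converges to the interior point $\gamma^*$ and has influence function $H^{-1}s$, where $H$ is diagonal.

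Without censoring, the KM estimate is the weighted mean of $Y$ in arm $k$. The delta method gives the influence function (5), with $m=1\{X=k\}(Y-1/2)/p$ and $b_1=0$. Also $n\hat V_0\to\sigma_0^2=1/(4p)$ in probability. The convergence holds in mean because $n\hat V_0\le C_0$ on $\mathcal E$ and $\hat V_0\le1$ always.

As $\tau\to0$, the events $\{X=k\}$ and $\{V\ne0\}$ coincide with probability tending to one. Thus $m-V/(2p)$ and $s_2+\ell_k'(u)V$ tend to zero in mean square. Moreover, $b_2\to-\ell_k'(u)/2$ and $H_{22}\to p\,\ell_k''(u)$. Hence (5) differs from $(1-r)m$ by a term tending to zero in mean square, and $\sigma/\sigma_0\to r-1>c$. Fix a sufficiently small $\tau$.

If $\lambda\le2$, use the same construction with any arm and interior point, and let $Y$ be an independent fair coin. Then $b=0$ and $\sigma/\sigma_0=1>c$.

It remains to treat the posterior mean weights. With probability tending to one, the negative log-likelihood is strongly convex with modulus of order $n$. Its Hessian divided by $n$ converges to $H$ on shrinking neighborhoods of $\gamma^*$. By dominated convergence, the posterior law of $\sqrt n(\gamma-\hat\gamma)$ and its first two moments converge in probability to those of $N(0,H^{-1})$. Taylor expansion then shows that $w_i$ differs from the maximum likelihood weight by $o_p(n^{-1/2})$, uniformly in $i$, and that $\kappa-1=O_p(1/n)$. The same limits therefore hold for these weights.

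Finally, $\liminf n\mathrm{Var}(\hat\theta)\ge\sigma^2$ and $\mathrm E(\kappa^2n\hat V_0)\to\sigma_0^2$. Every median of $\hat\theta$ is $1/2+o(n^{-1/2})$. So both (2) and Theorem 2 fail if $K$ is replaced by $c$. ∎

*Proof of Theorem 4.* The construction uses the square root of a sum of signs, a standard example of a Lipschitz function on the discrete cube that does not concentrate [17].

Let $Z$ be uniform on $\{1,\dots,N\}$, where $N=2n^3$, and put $y(z)=(-1)^z$. Let $X$ be an independent fair coin. A subject survives past $t$ exactly when $y(Z)=1$. The parameter is the vector $\pi\in I^N$ of propensity scores.

With probability tending to one, the $Z_i$ are distinct. The treatment data then form a set $\omega$ of $n$ pairs $(z_i,e_i)$ with distinct $z_i$, where $e_i=2X_i-1$. Set $e(z_i)=e_i$ and $e(z)=0$ elsewhere. Let $\nu=8/5$, and let $c>0$ be a small absolute constant. For each such $\omega$, define

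$$s=\frac1n\sum_ie_iy(z_i),\qquad b=c\,\mathrm{sign}(s)\sqrt{|s|},\qquad \alpha=\frac{\nu}{\nu^2-b^2}-\frac12,\qquad \beta=\frac b{\nu^2-b^2},$$

$$\pi_\omega(z)=\tfrac12+\alpha e(z)-\beta y(z).$$

Then $\alpha\ge1/8$, and $\pi_\omega\in I^N$ when $c$ is small. Under $\pi_\omega$, subject $i$ has weight $\nu+be_iy(z_i)$. The gradient $G_\omega$ of the log-likelihood at $\pi_\omega$ therefore equals $\nu e_i+by(z_i)$ at $z_i$, and zero elsewhere.

Let $B(b)=\int_0^bx/(\nu^2-x^2)\,dx$, and define

$$\Lambda_\omega(\pi)=G_\omega^T(\pi-\tfrac12\mathbf 1)+nB(b),\qquad \Lambda=\max_\omega\Lambda_\omega .$$

The function $\Lambda$ is convex and does not depend on the data. Take the prior density proportional to $e^{-\Lambda}$ on $I^N$.

We claim that $\Lambda_{\omega'}(\pi_\omega)\le\Lambda_\omega(\pi_\omega)$ for all $\omega,\omega'$. Use primes for quantities belonging to $\omega'$, and let $nh$ be the number of pairs of $\omega$ that are absent from $\omega'$. With sums taken over the covariate values common to both,

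$$\sum e(z)e'(z)\le n(1-h),\qquad \Bigl|\sum e(z)y(z)-ns\Bigr|\le nh .$$

Also $|s'-s|\le2h$. Substituting these bounds gives

$$\frac{\Lambda_{\omega'}(\pi_\omega)-\Lambda_\omega(\pi_\omega)}n\le-\alpha\nu h+\alpha|b'|h+\alpha s(b'-b)+2\nu|\beta|h+\{B(b')-B(b)-\beta(b'-b)\}.$$

Considering equal and opposite signs of $s$ and $s'$ separately, we obtain

$$(b'-b)^2\le2c^2|s'-s|,\qquad |s|\,|b'-b|\le2c|s'-s| .$$

Since $B'(b)=\beta$, the term in braces is at most $C(b'-b)^2$. The whole right side is thus at most $-h(1/5-Cc)$, with $C$ absolute. This proves the claim for small $c$.

It follows that $G_\omega$ is a subgradient of $\Lambda$ at $\pi_\omega$, so $\pi_\omega$ is a posterior mode. The log-likelihood is strictly concave in the sampled coordinates, so every mode gives the same weights. The treated subjects have weights $\nu+by(Z_i)$. Hence $\hat V_0=O_p(1/n)$ and

$$\hat\theta-\frac12=\frac{\sum_iX_i\{\nu y(Z_i)+b\}}{2\sum_iX_i\{\nu+by(Z_i)\}}=\frac b{2\nu}+O_p(n^{-1/2}).$$

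Since $\sqrt n\,s$ converges to a standard normal variable $\xi$, the limit of $n^{1/4}(\hat\theta-1/2)$ is $c\,\mathrm{sign}(\xi)\sqrt{|\xi|}/(2\nu)$. ∎
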